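# When metric regularity forces a unique Newton step: sharp thresholds for definable and for symmetric variational inequalities with isolated solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized equation $0\in f(x)+\partial g(x)$ in $\mathbb R^n$, where $f$ is continuously differentiable and $g$ is closed, proper and convex. Suppose that $f+\partial g$ is metrically regular at a solution with modulus $\kappa$. Let $\rho_1\ge\rho_2$ be the two largest eigenvalues of minus the symmetric part of the Jacobian there. We ask when these three numbers force strong regularity, and hence uniqueness of the restricted Newton step. If $g$ is semialgebraic, or definable in an o-minimal structure, then $\kappa\rho_1<5/3$ suffices. The constant is sharp, even for normal cones. For symmetric Jacobians and arbitrary convex $g$, assuming that the solutions for nearby right-hand sides are isolated, we find the exact condition:
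$$\omega(\kappa\rho_1)+\omega(\kappa\rho_2)<1,\qquad \omega(t)=\sqrt{(t-1)/(t+1)}\ \ (t\ge1),\qquad \omega(t)=0\ \ (t<1).$$
Its boundary is the closure condition for Poncelet triangles. Whenever it fails, a piecewise quadratic $g$ gives a metrically regular problem without a continuous local selection of solutions. Neither criterion depends on the dimension.

*Mathematics subject classification:* 49J53, 49J40, 65K15, 90C33.

*Key words:* Generalized equation, Metric regularity, Strong regularity, Restricted inexact Newton-type method, Poncelet's theorem.

## 1. Introduction

Let $n\ge2$, let $f:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $g$ be a closed proper convex function on $\mathbb R^n$. We consider the generalized equation
$$0\in T(x):=f(x)+\partial g(x).\tag{1.1}$$
When $g$ is the indicator function of a closed convex set $C$, this is the variational inequality $0\in f(x)+N_C(x)$.

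Newton's method for (1.1) linearizes $f$ and keeps $\partial g$. Given a tolerance $\varepsilon(x)\ge0$, the set of inexact Newton steps at $x$ is
$$\Lambda(x):=\{s:\ d(0,\,f(x)+Df(x)s+\partial g(x+s))\le\varepsilon(x)\}.\tag{1.2}$$
Under Robinson's strong regularity [18], the exact step is locally unique. Under metric regularity, Dontchev and Rockafellar [4] proved that suitably chosen inexact steps converge. Rashid [17] proposed to make the choice by a restriction on the length of the step.

**Algorithm 1.1** (Restricted inexact Newton-type method).

*Step 1.* Fix $\eta\ge1$ and $x_0$, and set $k=0$.

*Step 2.* Stop if $0\in\Lambda(x_k)$.

*Step 3.* Take any $s_k\in\Lambda(x_k)$ with $\|s_k\|\le\eta\,d(0,\Lambda(x_k))$.

*Step 4.* Set $x_{k+1}=x_k+s_k$, increase $k$ by one, and return to Step 2.

This raises the question of when metric regularity leaves a choice at all. It leaves none if $C$ is polyhedral, by Dontchev and Rockafellar [3], or $C^2$-cone reducible, by Ma and Sun [13]. In both cases metric regularity implies strong regularity. The implication fails in general: Klatte and Kummer [12] gave a piecewise quadratic counterexample, and [13] contains a semialgebraic one in $\mathbb R^3$. Ouyang and Milzarek [16] study a second subderivative criterion for definable prox-regular functions.

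These positive results impose second-order structure on the nonsmooth term. We ask instead for a condition on the Jacobian and the regularity modulus alone. Let $\bar x$ solve (1.1), and put
$$A=Df(\bar x),\qquad A_s=\tfrac12(A+A^T),\qquad \kappa=\operatorname{reg}(T;(\bar x,0))<\infty .$$
Let $\rho_1\ge\dots\ge\rho_n$ be the eigenvalues of $-A_s$. With $\omega$ as in the abstract, consider the condition
$$\omega(\kappa\rho_1)+\omega(\kappa\rho_2)<1.\tag{1.3}$$
We prove the following.

- If $A$ is symmetric, $T$ has isolated solutions (Definition 2.2) and (1.3) holds, then $T$ is strongly regular (Theorem 3.2). Isolation is automatic for definable $g$.
- For every symmetric $A$ and every $\kappa$ violating (1.3), there is a piecewise quadratic counterexample with modulus at most $\kappa$ (Theorem 4.1). Thus (1.3) is exact.
- If $g$ is definable and $\kappa\rho_1<5/3$, then $T$ is strongly regular, whether or not $A$ is symmetric (Theorem 3.3). At $\kappa\rho_1=5/3$ this fails, even for normal cones (Example 4.1).

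Perturbation to the monotone case reaches only $\kappa\rho_1<1$. The closest sharp results known to us concern Lipschitz equations. Maleva [14] in the plane, and Kauranen, Luisto and Tengvall [11] for discrete open maps in every dimension, proved local injectivity when the product of the Lipschitz and regularity constants is below $2$. For discrete gradient maps, our method shows that the sharp constant is $3$ (Corollary 4.1).

As in [13], strong regularity is deduced from a topological index $\pm1$. The index is computed differently here. A second solution branch would force every class in a certain homology group to be carried by an ellipsoidal shell, and would make that group too large. Poncelet's theorem bounds the group through a cup-product argument in the style of Lusternik–Schnirelmann and Farber [8].

Section 2 collects notation and lemmas. Section 3 proves the criteria and applies them to Algorithm 1.1. Section 4 contains applications and the extremal examples. Section 5 lists what remains open.

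## 2. Notations and Preliminary Results

Norms are Euclidean, and $\mathbb B(x,a)$ is a closed ball. *Definable* refers to a fixed o-minimal structure on the real field [7]; semialgebraic objects are definable. Homology and cohomology are singular, with coefficients in $\mathbb Z_2$. For an isolated point $x$ of $\Phi^{-1}(\Phi(x))$, we write $\operatorname{ind}(\Phi,x)$ for the local Brouwer degree.

**Definition 2.1.** A mapping $T$ is *metrically regular* at $(\bar x,\bar y)\in\operatorname{gph}T$ if, for some $c$,
$$d(x,T^{-1}(y))\le c\,d(y,T(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).\tag{2.1}$$
The infimum of such $c$ is the modulus $\operatorname{reg}(T;(\bar x,\bar y))$. If, in addition, $T^{-1}$ has a single-valued localization around $(\bar y,\bar x)$, then $T$ is *strongly regular* there.

**Definition 2.2.** $T$ *has isolated solutions* near $(\bar x,\bar y)$ if, for every $(x,y)\in\operatorname{gph}T$ near $(\bar x,\bar y)$, the point $x$ is isolated in $T^{-1}(y)$. A function with this property is called *discrete*.

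If a discrete continuous function $\Phi$ satisfies (2.1), then each $x$ near $\bar x$ satisfies
$$d(x',x)\le c\,\|\Phi(x')-\Phi(x)\|\quad\text{for all }x'\text{ near }x.\tag{2.2}$$

**Lemma 2.1.** *Let $X$ be a complete metric space, and let a continuous $\Psi:X\to\mathbb R^n$ be metrically regular at $\bar z$ with modulus $c$. Let $e:X\to\mathbb R^n$ have Lipschitz modulus $\mu$ at $\bar z$, where $c\mu<1$. Then $\Psi+e$ is metrically regular at $\bar z$ with modulus at most $c/(1-c\mu)$. It is strongly regular, or discrete, if $\Psi$ is.*

The regularity statements are [5, Theorems 5E.1 and 5F.1]. Discreteness follows from (2.2).

**Lemma 2.2.** *Let $\Phi$ be a continuous map from a neighborhood of $x\in\mathbb R^n$ to $\mathbb R^n$.*

(i) *If $\Phi$ is open and discrete, then $\operatorname{ind}(\Phi,x)\neq0$, and $\Phi$ is injective near $x$ if and only if $|\operatorname{ind}(\Phi,x)|=1$.*

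(ii) *If $\Phi$ is Lipschitz, directionally differentiable and metrically regular at $x$, then it is discrete near $x$.*

Part (i) comes from the theorem of Černavskii and Väisälä [2, 19]; see also [1]. Part (ii) is Fusek's theorem [9, Theorem 3.3]. It applies to Lipschitz definable maps, which are directionally differentiable by the monotonicity theorem [7].

The next lemma replaces (1.1) by a Lipschitz equation. Put $K=\frac12(A-A^T)$.

**Lemma 2.3.** *Let $\kappa'>\kappa$, and let $R$ be symmetric with $R+A_s\succ0$. There is a strongly convex function $h$ with Lipschitz gradient, $h(0)=0$ and $\nabla h(0)=0$, such that $\Phi=\nabla h+K-R$ has the following properties.*

(i) *$\Phi$ is metrically regular at $0$ with modulus less than $\kappa'$.*

(ii) *If $\Phi$ is injective near $0$, then $T$ is strongly regular at $(\bar x,0)$.*

(iii) *$\Phi$ is discrete near $0$ if and only if $T$ has isolated solutions near $(\bar x,0)$.*

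(iv) *If $g$ is definable, then $\Phi$ is definable and discrete near $0$.*

*Proof.* After a translation and an affine change of $g$, we have $\bar x=0$, $f(0)=0$, $g(0)=0$ and $0\in\partial g(0)$. Put $g_1=g+\frac12\langle(A_s+R)\cdot,\cdot\rangle$. Parametrize $\operatorname{gph}\partial g_1$ by $z\in\mathbb R^n$, with $x=\operatorname{prox}_{g_1}(z)$ and $v=z-x$. Both $x$ and $v$ are nonexpansive in $z$.

The map
$$\Psi_0(z)=f(x)+v-(A_s+R)x$$
gives the corresponding point $(x,\Psi_0(z))$ of $\operatorname{gph}T$. Hence $T$ is strongly regular, or has isolated solutions, exactly when $\Psi_0$ has the corresponding property.

For $\delta>0$, use the complete metric $d(z,z')=\|x-x'\|+\delta\|z-z'\|$. Near the origin, $\|z-z'\|$ is bounded by a constant times $\|x-x'\|+\|\Psi_0(z)-\Psi_0(z')\|$. So $\Psi_0$ has regularity modulus at most $\kappa+O(\delta)$ in this metric. Fix $\delta$ so that this modulus is less than $\kappa'$.

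Let $h$ be the Moreau envelope of $g_1$ with parameter $\tau\in(0,\delta]$. Then $u(z)=x+\tau v$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$. It satisfies $\nabla h(u(z))=v$ and $\|u(z)-u(z')\|\le d(z,z')$. Moreover,
$$\Phi(u(z))-\Psi_0(z)=Ax-f(x)+\tau(K-R)v .$$
The Lipschitz modulus of this difference at $0$ is at most $\tau\|K-R\|/\delta$. For small $\tau$, Lemma 2.1, applied in both directions, gives (i)–(iii). Finally, $h$ is definable if $g$ is, so (iv) follows from Lemma 2.2(ii). □

We use Poncelet's closure theorem [6] in the following form. If one triangle is inscribed in a circle and circumscribed about an ellipse inside it, then every point of the circle is a vertex of such a triangle.

For $0<r<1$, consider the unit circle and the centered ellipse with semi-axes $r$ and $1-r$. One such triangle has the vertices
$$(1,0),\qquad \big(-r,\pm\sqrt{1-r^2}\big).\tag{2.3}$$
Indeed, put $b=\sqrt{1-r^2}$. The slanted sides are $bx_1\pm(1+r)x_2=b$, and they are tangent because $b^2r^2+(1+r)^2(1-r)^2=b^2$.

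**Lemma 2.4.** *Let $R$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>1$ and $\omega(\lambda_1)+\omega(\lambda_2)<1$. Put $q_\pm(x)=\langle(R\pm I)x,x\rangle$. If $q_-(x_i)=1$ for $i=1,2,3$, then $q_+>1$ on at least one of the segments $[x_i,x_j]$, $i\ne j$.*

*Proof.* Suppose that all three segments meet $\{q_+\le1\}$. Then the points are distinct, and hence not collinear. In suitable linear coordinates, $q_-$ is the squared norm and $\{q_+\le1\}$ is an ellipsoid with semi-axes $r_k=\omega(\lambda_k)$. Enlarge the $r_k$ slightly, keeping their order and $r_1+r_2<1$, so that the segments meet its interior.

On $\mathbb R\times\mathbb R^n$ define
$$Q_0(t,\xi)=t^2-\|\xi\|^2,\qquad Q_1(t,\xi)=t^2-\sum_k\xi_k^2/r_k^2 .$$
Let $V$ be the three-dimensional span of the vectors $(1,x_i)$. Both forms take a positive value on $V$, so both have signature $(+,-,-)$ there.

The form $Q_0-\mu Q_1$ is positive definite for $r_1^2<\mu<1$. It is positive definite on a hyperplane for $r_2^2<\mu<1$. The first fact gives coordinates on $V$ in which
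$$Q_1=\tau^2-\zeta_1^2-\zeta_2^2,\qquad Q_0=\mu_0\tau^2-\mu_1\zeta_1^2-\mu_2\zeta_2^2,\qquad \mu_1\ge\mu_2 .$$
The two facts give $\mu_0\ge1$ and $\mu_i\le r_i^2$ for $i=1,2$. The signature gives $\mu_2>0$.

Since $Q_0\ge0$ on the triangle, $\tau$ does not vanish on it. Project centrally to $\tau=1$, and use the coordinates $\sqrt{\mu_i/\mu_0}\,\zeta_i$. We obtain a triangle $y_1y_2y_3$ inscribed in the unit circle. All its sides meet the interior of the ellipse $\mathcal E$ with semi-axes $r_1$ and $1-r_1$.

By (2.3) and Poncelet's theorem, there is an inscribed triangle $y_1pp'$ circumscribed about $\mathcal E$. The chords $y_1y_2$ and $y_1y_3$ meet the interior of $\mathcal E$. So $y_2$ and $y_3$ lie on the open arc $pp'$ not containing $y_1$. The line $pp'$ then separates $[y_2,y_3]$ from $\mathcal E$, a contradiction. □

## 3. Uniqueness and Convergence Analysis

Throughout this section, $T$ is metrically regular at $(\bar x,0)$, and $A$, $\kappa$, $\rho_i$ are as in Section 1.

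### 3.1. Symmetric Jacobians

The main step is an index bound that needs no metric regularity.

**Theorem 3.1.** *Let $R$ be as in Lemma 2.4. Let $h$ be convex with Lipschitz gradient, $h(0)=0$ and $\nabla h(0)=0$. Suppose that $\Phi=\nabla h-R$ satisfies*
$$\|\Phi(x)\|\ge\sigma\|x\|\quad\text{near }0,\qquad\text{for some }\sigma>1.\tag{3.1}$$
*Then $|\operatorname{ind}(\Phi,0)|\le1$.*

*Proof.* **Step 1. Rescaling.** As $t\downarrow0$, the functions $h(t\,\cdot)/t^2$ have a subsequence that converges in $C^1$ on bounded sets. The limit satisfies the hypotheses and has the same index. We may therefore assume that (3.1) holds on all of $\mathbb R^n$.

**Step 2. A common flow.** For $|s|\le1$ put
$$\varphi_s(x)=h(x)-\tfrac12\langle(R+sI)x,x\rangle .$$
Thus $\nabla\varphi_0=\Phi$ and $\varphi_{\pm1}=h-\frac12q_\pm$. The flow $\dot x=-\Phi(x)$ is complete, and along it
$$\frac{d}{dt}\varphi_s=-\|\Phi\|^2+s\langle x,\Phi\rangle\le-(1-\sigma^{-1})\|\Phi\|^2 .$$
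If $\int_0^\infty\|\Phi\|^2dt<\infty$, then $x$ and $\dot x$ are square integrable. So $x(t)\to0$, and every $\varphi_s$ decreases to $0$. Otherwise every $\varphi_s$ tends to $-\infty$. Let $\Omega$ be the set of initial points of the second kind. It is open, since it consists of the points whose trajectories enter $\{\varphi_0<0\}$.

For $\beta\le0$, the open set $\{\varphi_s<\beta\}$ lies in $\Omega$ and is forward invariant. It absorbs each compact subset of $\Omega$ in finite time. Its inclusion into $\Omega$ is therefore an isomorphism in homology. For $\beta>0$, the same argument with $\mathbb R^n$ in place of $\Omega$ shows that $\{\varphi_s<\beta\}$ is acyclic.

By (3.1), $\varphi_0$ satisfies the Palais–Smale condition, and $0$ is its only critical point. The Poincaré–Hopf formula of Morse theory [15, Chapter 8] gives
$$\operatorname{ind}(\Phi,0)=\chi(\mathbb R^n,\{\varphi_0<-1\})=\chi(\mathbb R^n,\Omega).\tag{3.2}$$
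Here one first perturbs $\varphi_0$ in a small ball, so that it is smooth and nondegenerate at its finitely many critical points.

If $\Omega$ is empty, the index is $1$. Otherwise $H_k(\mathbb R^n,\Omega)\cong\tilde H_{k-1}(\Omega)$, and it suffices to prove
$$\dim\tilde H_*(\Omega)\le1.\tag{3.3}$$

**Step 3. Moving cycles to a shell.** For a small $\delta>0$, let $\Sigma=\{\varphi_{-1}<\delta\}$ and
$$\Sigma_{\rm in}=\Sigma\cap\{q_-<1+\delta\},\qquad \Sigma_{\rm out}=\Sigma\cap\{q_->1-\delta\},\qquad M=\Sigma_{\rm in}\cap\Sigma_{\rm out}.$$
On $\Sigma_{\rm out}$ we have $\varphi_1=\varphi_{-1}-\|x\|^2<\delta-(1-\delta)/\lambda_1<0$. Since $h\ge0$, it follows that
$$\{\varphi_{-1}<-1\}\subset\Sigma_{\rm out}\subset\Omega .$$
Hence $\tilde H_*(\Sigma_{\rm out})\to\tilde H_*(\Omega)$ is onto.

The set $\Sigma$ is acyclic, so $M$ is nonempty. The Mayer–Vietoris sequence shows that $\tilde H_*(M)\to\tilde H_*(\Sigma_{\rm out})$ is onto. Thus the inclusion $\iota:M\to\Omega$ is onto in reduced homology.

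**Step 4. Three points.** On $M$ we have $|q_--1|<\delta$ and $2h<1+3\delta$. By Lemma 2.4 and compactness, we can take $\delta$ so small that any three points of $M$ include two joined by a segment on which $q_+>1+3\delta$. On that segment, convexity gives $2h<1+3\delta<q_+$. So the segment lies in $\{\varphi_1<0\}\subset\Omega$.

Consequently $M^3$ is covered by the three open sets
$$U_{ij}=\{(x_1,x_2,x_3)\in M^3:\ [x_i,x_j]\subset\Omega\},\qquad i<j .$$
Let $\pi_i$ be the projections of $M^3$, and write $\alpha_i=(\iota\pi_i)^*\alpha$ for $\alpha\in H^*(\Omega)$. On $U_{ij}$, the maps $\iota\pi_i$ and $\iota\pi_j$ are homotopic along segments. So $\alpha_i+\alpha_j$ lifts to $H^*(M^3,U_{ij})$. The relative cup product [10, Section 3.2] then gives
$$(\alpha_1+\alpha_2)(\alpha_2+\alpha_3)(\beta_1+\beta_3)=0\qquad\text{for all }\alpha,\beta\in H^*(\Omega).\tag{3.4}$$

Suppose that (3.3) fails. By Step 3, there are homogeneous classes $a,b\in\tilde H_*(M)$ with linearly independent images in $H_*(\Omega)$. Choose $\alpha$ and $\beta$ with
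$$\alpha(\iota_*a)=\beta(\iota_*b)=1,\qquad \beta(\iota_*a)=0 .$$
Evaluate (3.4) on $a\times a\times b$. A monomial that omits one of the three indices gives zero, because $a$ and $b$ are reduced classes. The only other monomials are $\alpha_1\alpha_2\beta_3$ and $\beta_1\alpha_2\alpha_3$, and they give $1$ and $0$. This contradiction proves (3.3). □

**Theorem 3.2.** *Suppose that $A$ is symmetric and that (1.3) holds. If $T$ has isolated solutions near $(\bar x,0)$, in particular if $g$ is definable, then $T$ is strongly regular at $(\bar x,0)$.*

*Proof.* Choose $\kappa'>\kappa$ for which (1.3) still holds. Let $R$ have the eigenvectors of $A$ and the eigenvalues $\max\{\rho_i,1/\kappa'\}+\delta$. For small $\delta>0$, the matrix $\kappa'R$ satisfies the hypotheses of Lemma 2.4.

Take $\Phi$ from Lemma 2.3, where now $K=0$. It is open and discrete near $0$. By (2.2), $\kappa'\Phi$ satisfies (3.1). Theorem 3.1 and Lemma 2.2(i) show that $\Phi$ is injective near $0$. Now apply Lemma 2.3(ii). □

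### 3.2. Nonsymmetric Jacobians

Without symmetry there is no gradient flow. We use definability to reduce the dimension to two.

**Theorem 3.3.** *If $g$ is definable and $\kappa\rho_1<5/3$, then $T$ is strongly regular at $(\bar x,0)$.*

*Proof.* Choose $\rho>\max\{\rho_1,0\}$ with $\kappa\rho<5/3$. Apply Lemma 2.3 with $R=\rho I$ and $\kappa'=5/(3\rho)$, and multiply the result by $5/(4\rho)$. After renaming, we have a definable Lipschitz map
$$\Phi=\nabla h+K-\tfrac54I,\qquad K^T=-K,\tag{3.5}$$
with $h$ strongly convex. It satisfies (2.1) near $0$ with constant $1/\sigma$, where $\sigma>3/4$. Suppose that $\Phi$ is not injective near $0$. Then $|\operatorname{ind}(\Phi,0)|\ge2$ by Lemma 2.2.

**Step 1. Reduction to codimension two.** Let $\mathcal C$ be the class of positively homogeneous definable Lipschitz maps of the form (3.5), with $h$ strongly convex, that satisfy (2.1) globally with constant $1/\sigma$. Its members are discrete by Lemma 2.2(ii). By homogeneity, they therefore satisfy
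$$\|\Phi(x)\|\ge\sigma\|x\|\qquad\text{for all }x.\tag{3.6}$$

The directional derivative $\Phi'(x;\cdot)$ is the locally uniform limit of $(\Phi(x+t\,\cdot)-\Phi(x))/t$. It follows that $\Phi'(0;\cdot)\in\mathcal C$ for our map, and that $\mathcal C$ is closed under directional differentiation. By (3.6) and continuity of the degree, the index of $\Phi'(x;\cdot)$ at $0$ equals $\operatorname{ind}(\Phi,x)$.

For $\Phi\in\mathcal C$ define the subspace
$$E(\Phi)=\{e:\ \Phi(u+te)=\Phi(u)+t\Phi(e)\ \text{ for all }u\in\mathbb R^n,\ t\in\mathbb R\}.$$
Homogeneity gives $\Phi'(x;u+tx)=\Phi'(x;u)+t\Phi(x)$. Hence
$$E(\Phi'(x;\cdot))\supset E(\Phi)+\mathbb Rx .$$
Now let $\Phi\in\mathcal C$ maximize the dimension of $E=E(\Phi)$ subject to $|\operatorname{ind}(\Phi,0)|\ge2$. By maximality and Lemma 2.2(i), $\Phi$ is a local homeomorphism off $E$.

By (3.6), $\Phi$ is proper, it is injective on $E$, and $\Phi^{-1}(\Phi(E))=E$. So it is a covering map from $\mathbb R^n\setminus E$ to $\mathbb R^n\setminus\Phi(E)$. If $E$ had codimension at least three, both spaces would be simply connected, and $\Phi$ would be injective. Therefore $\dim E\ge n-2$.

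Replace $E$ by a subspace of dimension $n-2$. Use orthonormal coordinates $x=(z,e)\in\mathbb R^2\times E$.

**Step 2. A planar inequality.** The map $\nabla h$ is linear on $E$, and
$$h(x+e)=h(x)+h(e)+\langle\nabla h(e),x\rangle\qquad(e\in E).$$
By strong convexity, $(\nabla h(E))^\perp$ is a complement of $E$. Splitting $x$ along this complement gives
$$h(x)=\gamma(z)+\tfrac12\langle Hx,x\rangle .$$
Here $H\succeq0$, and $\gamma\ge0$ is convex, $C^1$ and positively homogeneous of degree two.

Put $w=\nabla h(x)+Kx$, so that $\langle w,x\rangle=2h(x)$. For $x\ne0$, (3.6) gives $\|w-\frac54x\|^2>\frac9{16}\|x\|^2$, which rearranges to $\|w-x\|^2>h(x)$. By compactness, for all $\mu\le1$ close to $1$,
$$\|w-\mu x\|^2>h(x)\ge\gamma(z)\qquad(x\ne0).\tag{3.7}$$
By (3.6), the map $x\mapsto w-\mu x$ has the same index as $\Phi$.

Write $B=H+K-\mu I$ in blocks $B_{ij}$, and choose $\mu$ so that $B_{22}$ is invertible. Put
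$$Y^T=(I,\,-B_{12}B_{22}^{-1}),\qquad Y^TBY=B_{11}-B_{12}B_{22}^{-1}B_{21}=:kJ-P,$$
where $P$ is symmetric and $J$ is the rotation by $\pi/2$. For $n=2$, take $Y=I$. Then $P\preceq Y^TY$, and
$$Y^T(w-\mu x)=S(z):=\nabla\gamma(z)+kJz-Pz .$$
After invertible linear changes of variables, $x\mapsto w-\mu x$ is the product of $S$ with an identity map. Hence $S$ vanishes only at $0$, and $|\operatorname{ind}(S,0)|\ge2$.

For fixed $z$, as $e$ varies, $w-\mu x$ runs through all $y$ with $Y^Ty=S(z)$. Taking the shortest such $y$ in (3.7) gives
$$\langle(Y^TY)^{-1}S(z),S(z)\rangle>\gamma(z)\qquad(z\ne0).\tag{3.8}$$

**Step 3. Three crossings.** Identify $\mathbb R^2$ with $\mathbb C$. After a reflection, we may assume $k\ge0$. With $u(\theta)=2\gamma(e^{i\theta})-\langle Pe^{i\theta},e^{i\theta}\rangle$, we have
$$S(e^{i\theta})=e^{i\theta}\big(u+i(u'/2+k)\big).$$
Call $\theta$ a *crossing* if $u=0$ and $u'/2+k<0$ there. At a crossing $u'<0$, so the second factor passes the negative imaginary axis clockwise. If there are $N$ crossings, then $\operatorname{ind}(S,0)=1-N$. Hence $N\ge3$.

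This forces $P\succ0$. Otherwise $\{\langle Pz,z\rangle>0\}$ consists of at most two convex cones, on each of which $\langle Pz,z\rangle^{1/2}$ is concave. Since $\sqrt{2\gamma}$ is convex, $\{u<0\}$ would then have at most two components.

We can therefore replace $(Y^TY)^{-1}$ by the larger matrix $P^{-1}$ in (3.8). Passing to $P^{-1/2}\circ S\circ P^{-1/2}$, we may assume that $P=I$ and $\|S(z)\|^2>\gamma(z)$ for $z\neq0$. With $p(\theta)=2\gamma(e^{i\theta})$, this reads
$$(p-1)^2+(p'/2+k)^2>p/2 .$$
Now $(p-1)^2\le p/2$ for $p\in[1/2,2]$. By compactness, there are $0<a<1/2$ and $b>2$ such that $p'/2+k\ne0$ whenever $p\in[a,b]$. So each crossing lies on its own arc along which $p$ decreases from $b$ to $a$, and these arcs are disjoint.

There are at least three such arcs. Hence two of their end points with $p=a$ are at most $2\pi/3$ apart and have a point with $p=b$ between them. The ray through the latter point meets the chord joining the former two at distance at least $1/2$ from the origin. Convexity of $\gamma$ gives $b/4\le a$, a contradiction. □

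One part of the region (1.3) needs no symmetry, definability or isolation.

**Proposition 3.1.** *If $\kappa\rho_2<1$, then $T$ is strongly regular at $(\bar x,0)$.*

*Proof.* Choose $\rho>\max\{\rho_2,0\}$ and $\kappa'>\kappa$ with $\kappa'\rho<1$. Apply Lemma 2.3 with $R=\rho I+\beta ee^T$, where $e$ is a unit eigenvector for $\rho_1$ and $\beta$ is large. By Lemma 2.1, the maps $\Phi+tI$, $0\le t\le\rho$, are metrically regular at $0$ with uniformly bounded moduli.

The map $G=\nabla h+K$ is Lipschitz and strongly monotone, so it is a homeomorphism. Moreover,
$$(\Phi+\rho I)(G^{-1}(w))=w-\beta\langle e,G^{-1}(w)\rangle e .$$
This map is open near $0$ and sends each line parallel to $e$ into itself. It is therefore open, and hence strictly monotone, on each such line near $0$. Thus $\Phi+\rho I$ is strongly regular. Finitely many applications of Lemma 2.1 carry strong regularity back to $t=0$. □

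### 3.3. Quadratic Convergence

**Corollary 3.1.** *Assume the hypotheses of Theorem 3.2, Theorem 3.3 or Proposition 3.1. Suppose that, near $\bar x$, $Df$ is $\ell$-Lipschitz and $\varepsilon(x)\le c\|x-\bar x\|^2$. Let $\kappa'>\kappa$ and $\eta\ge1$. Then, for $x_0$ close enough to $\bar x$, Algorithm 1.1 is well defined and the following hold.*

(i) *Any two steps admissible in Step 3 differ by at most $2\kappa'\varepsilon(x_k)$. In particular, the generated sequence is unique when $\varepsilon\equiv0$.*

(ii) *Every generated sequence stops at $\bar x$ or converges to it, and*
$$\|x_{k+1}-\bar x\|\le\kappa'(c+\ell/2)\|x_k-\bar x\|^2 .$$

*Proof.* By strong regularity and Robinson's theorem [18, 5], there is $a>0$ with the following property. For $x$ near $\bar x$ and small $y$, the inclusion
$$y\in f(x)+Df(x)(u-x)+\partial g(u)$$
has exactly one solution $u=U_x(y)$ in $\mathbb B(\bar x,a)$, and $U_x$ is $\kappa'$-Lipschitz.

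We have $\bar x=U_x(y_x)$ for some $y_x$ with $\|y_x\|\le\frac\ell2\|x-\bar x\|^2$. Hence the closed set $\Lambda(x)$ contains $U_x(0)-x$, whose norm is at most $2\|x-\bar x\|$ for $x$ near $\bar x$.

Every admissible step $s$ therefore satisfies $\|x+s-\bar x\|\le(2\eta+1)\|x-\bar x\|\le a$. So $x+s=U_x(y)$ for some $y$ with $\|y\|\le\varepsilon(x)$. Both claims follow from the Lipschitz property of $U_x$. □

## 4. Applications and Extremal Examples

### 4.1. Application to Variational Inequalities and Gradient Equations

Theorem 3.3 applies to a variational inequality over any closed convex semialgebraic set, with any $C^1$ map $f$.

It also applies to the Karush–Kuhn–Tucker system of $\min\{\phi(x):G(x)\in\mathcal K\}$, where the data are $C^2$ and $\mathcal K$ is a definable closed convex cone. Examples are the copositive, doubly nonnegative and hyperbolicity cones. With $L$ the Lagrangian, the system has the form (1.1) with
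$$f=(\nabla_xL,-G),\qquad C=\mathbb R^n\times\mathcal K^\circ,\qquad A_s=\operatorname{diag}(\nabla^2_{xx}L,0).$$
So a metrically regular KKT point is strongly regular whenever $\kappa\,\lambda_{\min}(\nabla^2_{xx}L)>-5/3$. Neither cone reducibility nor local optimality is needed.

**Corollary 4.1.** *Let $G=\nabla\varphi$ be discrete near $\bar x$, with Lipschitz modulus $L$ and regularity modulus $\kappa$ at $\bar x$. If $\kappa L<3$, then $G$ is strongly regular at $\bar x$. The constant $3$ is sharp.*

*Proof.* Use (2.2), a normalization, and the rescaling in Step 1 of Theorem 3.1. We may then assume that $G$ is globally Lipschitz with constant less than $1$, and that $G(0)=0$ and $\|G(x)\|\ge c\|x\|$ for some $c\in(1/3,1)$. It suffices to show that $|\operatorname{ind}(G,0)|\le1$.

The function $\psi=\frac12\|\cdot\|^2-\varphi$ is strongly convex with $2$-Lipschitz gradient. So $h=2\psi^*-\frac12\|\cdot\|^2$ is convex with Lipschitz gradient. At $u=x-G(x)$, its gradient is $v=x+G(x)$.

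The inequality $\|v-u\|\ge c\|v+u\|$ means that
$$\|u\|^2+\|v\|^2\ge2\tau\langle u,v\rangle,\qquad \tau=\frac{1+c^2}{1-c^2}>\frac54 .$$
Hence $\|v-\frac54u\|\ge\sigma\|u\|$ for some $\sigma>3/4$. Apply Theorem 3.1 to $t(\nabla h-\frac54I)$, with $t$ slightly below $4/3$. Here $R=\lambda I$ with $1<\lambda<5/3$, so $2\omega(\lambda)<1$. This map has the same index as $\nabla h-I$, which is $2G$ composed with a homeomorphism.

For sharpness, divide the plane into six sectors of angle $\pi/3$. On the $j$-th sector put
$$\varphi=(-1)^j(s^2/6-t^2/2),$$
where $s$ and $t$ are the coordinates along and across the bisector. The gradients match on the boundary rays. All Hessians have determinant $-1/3$ and singular values $1/3$ and $1$. Across each sector, $\nabla\varphi$ turns through $-2\pi/3$. So $\nabla\varphi$ is a branched double cover with $L=1$ and $\kappa=3$. □

### 4.2. Extremal Examples

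**Theorem 4.1.** *Let $A$ be symmetric, let $\kappa>0$, and let $1\le m\le n/2$. Suppose that*
$$\omega(\kappa\rho_{2j-1})+\omega(\kappa\rho_{2j})\ge1\qquad(j=1,\dots,m).$$
*Then there is a finite piecewise quadratic convex function $g$, with $0\in\partial g(0)$, such that $T=A+\partial g$ has the following properties.*

(i) *$T$ satisfies (2.1) on the whole space with constant $\kappa$.*

(ii) *$T^{-1}(y)$ has at most $2^m$ points, and exactly $2^m$ for $y$ in an open dense set.*

(iii) *$T^{-1}$ has no continuous selection on any neighborhood of $0$.*

*Proof.* Scale so that $\kappa=1$, and diagonalize $A$. We build $g$ as a sum over the $m$ coordinate planes and the remaining coordinates. On each remaining coordinate we use $\frac12(|\rho_i|+1)x_i^2$. It then suffices to treat the case $n=2$, $m=1$.

Since $\omega<1$, both $\rho_1$ and $\rho_2$ exceed $1$. Adding a convex quadratic to $g$ lowers them. So we may assume that $\omega(\rho_1)+\omega(\rho_2)=1$. Put $R=-A$, and define $q_\pm$ as in Lemma 2.4.

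By (2.3), there is a triangle with vertices $v_j$ on $\{q_-=1\}$ and with sides tangent to $\{q_+=1\}$ at points $b_j$. Its sides lie on the lines $\langle a_j,x\rangle=1$, where $a_j=(R+I)b_j$. Define
$$g(x)=\tfrac12\big(\max_j\langle a_j,x\rangle\big)^2 .$$
The graph of $T$ consists of six two-dimensional cones of pairs $(x,y)$, of two types.

*Over the cone spanned by side $j$,* we have $y=(a_ja_j^T-R)x$. This symmetric matrix has the eigenvalue $1$, with eigenvector $b_j$. Its other eigenvalue is less than $-1$, because its quadratic form agrees with that of $-R$ on $a_j^\perp$.

*Over the ray through $v_j$,* we have $x=tv_j$ and $y=t(a-Rv_j)$. Here $a$ runs through the segment joining the two $a_i$ that are active at $v_j$. Since $q_-(v_j)=1$, we get $\langle y,v_j\rangle=-t\|v_j\|^2$. So $x$ is minus the orthogonal projection of $y$ onto $\mathbb Rv_j$.

On each of the six cones, therefore, $x$ is a linear function of $y$ of norm $1$.

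Now traverse the closed curve $\{(x,y)\in\operatorname{gph}T:\ g(x)=\frac12\}$, with $x$ going counterclockwise. Along a side, $y$ turns clockwise, since the matrix above has negative determinant. At a vertex, $y$ moves in the direction $Jv_j$ on the line $\langle y,v_j\rangle=-\|v_j\|^2$, so it again turns clockwise.

Thus $\arg y-\arg x$ decreases strictly. It is a multiple of $2\pi$ exactly at the three points $b_j$. It therefore decreases by $6\pi$ in total, and $\arg y$ decreases by $4\pi$.

It follows that $(x,y)\mapsto y$ makes $\operatorname{gph}T\setminus\{0\}$ a connected double cover of $\mathbb R^2\setminus\{0\}$, and that $T^{-1}(0)=\{0\}$. This proves (ii) and (iii). Every segment in the $y$-plane lifts to a path, from any prescribed point above its start, along which $x$ moves no faster than $y$. This proves (i). □

**Example 4.1.** Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with sum zero, and put
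$$A=-5I,\qquad g(x)=4\big(\max_j\langle a_j,x\rangle\big)^2 .$$
This is the construction above with $\kappa=1/3$ and $\rho_1=\rho_2=5$, so $\kappa\rho_1=5/3$.

For $f(x)=-5x-3ta_1$ with $t>0$, the solutions of (1.1) are $ta_1$ and $-ta_1$. Both are exact Newton steps of least norm from $x_0=0$. So Algorithm 1.1 does not select a step even when $\eta=1$, however small $t$ is.

To obtain a normal cone, take $C=\operatorname{epi}g\subset\mathbb R^3$ and $f(x,t)=(-5x,1)$. For $\tau<1$, the inclusion $(y,\tau)\in f(x,t)+N_C(x,t)$ means that
$$t=g(x),\qquad y\in-5x+(1-\tau)\partial g(x).$$
By the global form of the perturbation theorem [5], the last mapping is metrically regular with constant $1/3+O(|\tau|)$. The subgradients of $g$ tend to zero at the origin. Hence the dependence of $x$ on $\tau$, and of $t$ on $x$, does not contribute to the modulus there.

Thus $f+N_C$ has modulus at most $1/3$ at $(0,0)$, and $\rho_1=5$. It is not strongly regular, as the choice $\tau=0$ shows. So the constant in Theorem 3.3 is sharp for variational inequalities.

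## 5. Concluding Remarks

Theorems 3.2 and 4.1 determine exactly the pairs $(A,\kappa)$, with $A$ symmetric, for which metric regularity and isolated solutions force strong regularity for every convex $g$. In the isotropic case $A=-\rho I$, the largest possible number of local solutions jumps from $1$ to at least $2^{\lfloor n/2\rfloor}$ when $\kappa\rho$ reaches $5/3$. For definable $g$, Theorem 3.3 shows that a skew part of any size does not lower this threshold.

Three questions are not settled here.

1. Can isolation be dropped from Theorem 3.2 when $g$ is not definable?
2. Can definability be weakened to isolation in Theorem 3.3?
3. Does the full condition (1.3) suffice for nonsymmetric Jacobians?

Proposition 3.1 gives a positive answer to all three in the range $\kappa\rho_2<1$.
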